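# Limits on the identification of hidden predators from observations of the prey component of a noisy ecosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smelyanskiy, Luchinsky and Millons reconstruct an unobserved predator, and the parameters of a seasonally forced stochastic model, from a record of the prey. We ask what survives when their equations are replaced by the qualitative hypothesis that the predator harms the prey and the prey benefits the predator. We show that this hypothesis cannot be tested. Take one component of a stationary or periodically stationary diffusion with smooth drift, nondegenerate additive noise and any number of hidden variables. Assume that this component and its drift are square integrable. We construct a smooth, seasonally forced model with a single predator whose prey reproduces the component to any accuracy, both in total variation on a given window and in relative entropy per unit time. Without forcing, two predators and a suitable initial law suffice. No bound is imposed on the steepness of the drift or on the number of seasonal harmonics. The number two cannot be lowered: all unforced one-predator models obey an inequality for first-passage times of the prey. The inequality gives a test that is valid over that whole class, and it rejects an exactly observed record of the noisy Lorenz system at all positive noise intensities.

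## I. INTRODUCTION

When one component of a system is measured, a fit to the data yields trajectories for all the components that the model contains. These reconstructions are informative to the extent that the data could have contradicted the model. It is therefore important to know which assumptions about hidden variables a record can check.

Smelyanskiy, Luchinsky and Millons [1] developed a path-integral method for inferring hidden trajectories and parameters. They applied it to rodent cycles, using a seasonally forced model with one hidden predator [2], and to the Lorenz system. They argue that parameter variances fall as $1/T$ when the model is correct, and that model error can show itself through a poor fit. They also point out that the forms of the interaction terms are unknown, and that even the number of predators is hard to determine. A natural improvement would be to keep the signs of the interactions and let the data decide the rest.

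Here we determine how far this can go. With seasonal forcing, one predator can imitate essentially any record, whatever produced it. Without forcing, two predators can. One unforced predator cannot, and this can be detected without knowing its equations.

## II. PATH-SPACE FORMULATION OF THE PROBLEM

Measure time in years. Let $x$ be the logarithm of the prey density, scaled to have unit noise intensity, and let $z_1,\dots,z_\ell$ be hidden log-densities:

$$dx=f(t,x,z)\,dt+dW_0,\qquad dz_i=g_i(t,x,z)\,dt+\sigma_i\,dW_i .\tag{1}$$

The $W_i$ are independent Brownian motions. The drift is smooth, has period one in $t$, and does not cause explosion. We call (1) an *$\ell$-predator model* if everywhere

$$\partial f/\partial z_i<0<\partial g_i/\partial x .\tag{2}$$

The ecological equations of [1] satisfy (2) with $\ell=1$. A model is *unforced* if its drift does not depend on $t$. A *periodic regime* is a solution whose law is invariant under $t\mapsto t+1$.

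The data need not come from such a model. A *record* is a continuous process $X(t)$, $t\in\mathbb R$, with the following properties.

- Its law is invariant under $t\mapsto t+1$, and $\mathbb EX(0)^2<\infty$.
- Its finite-dimensional distributions have full support.
- On $[0,1]$ we have $dX=K\,dt+dW$ with $\mathbb E\int_0^1K^2dt<\infty$. Here $W$ is a Brownian motion, and $K$ is progressively measurable, in a filtration containing the past of $X$.

After scaling, this covers any component of a periodic or stationary regime of a diffusion with smooth drift and nondegenerate additive noise, provided the component and its drift are square integrable.

Write $P_T$ and $Q_T$ for the laws on $[0,T]$ of the record and of a model's prey. Thus $Q_T$ is the path integral over the hidden trajectories. We compare the two laws by the total variation distance $\|P_T-Q_T\|$ and by the relative entropy $H(P_T|Q_T)$. The latter is the expected amount by which the model's log-likelihood falls short of the true one.

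Several earlier results are related. Smale [3] showed that competitive systems realize arbitrary dynamics, but there the number of species grows with the dimension of the dynamics. Mimicking theorems [4] reduce the dimension of an Itô process but preserve only distributions at a single time. Intertwinings [5] produce hidden variables that leave the observed process Markovian. Identifiability of unknown functions in deterministic predator–prey equations is studied in [6]. Known inequalities for transition paths [7] test the hypothesis that there is no hidden variable.

We also use several known ideas. The passage from approximation to untestability goes back to Bahadur and Savage [8]. Shah and Peters [9] obtained such a result by storing information in the digits of a variable. Coding the future by an expanding map and steering by a Doob transform are classical. So is the one-way rotation of the difference of two solutions of a feedback system [10].

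## III. IMITATION OF A RECORD BY A PREDATOR–PREY MODEL

**Theorem 1.** *Let $X$ be a record and let $\delta,T_0,\sigma_1>0$. There is a one-predator model with predator noise $\sigma_1$ that has a unique periodic regime, in which*

$$\|P_{T_0}-Q_{T_0}\|\le\delta,\qquad H(P_T|Q_T)\le\delta T+C\quad\text{for all }T,$$

*with $C$ independent of $T$. Its drift is globally Lipschitz, is a trigonometric polynomial in $t$, and satisfies $\partial f/\partial x<0$.*

The difficulty lies in the signs (2). If the digits of $z$ stored the past of the prey, then $f$ would have to be an essentially arbitrary function of those digits. We store the next $m$ coarse positions of the prey instead.

The leading digit steers the prey to its next position, and this action is monotone in $z$. When the prey has arrived, its position is used to cancel that digit. This action is monotone in $x$, with the opposite sign. The predator's own noise then supplies a new last digit with the correct conditional probability. The proof is in the Appendix.

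### A. Two predators without seasonal forcing

Two hidden variables can carry both the digits and a clock.

**Theorem 2.** *Let $X$ be a record and let $\delta,\sigma_1,\sigma_2>0$. There are an unforced two-predator model with these noise amplitudes and globally Lipschitz drift, and an initial law, such that $H(P_T|Q_T)\le\delta T$ for every integer $T\ge1$.*

**Corollary.** *Fix $T$. Suppose a test based on the prey on $[0,T]$ rejects every one-predator model in a periodic regime with probability at most $\alpha$. Then it rejects every record with probability at most $\alpha$. The same holds for the class of unforced two-predator models with arbitrary initial laws.*

*Proof.* The rejection probabilities under $P_T$ and $Q_T$ differ by at most $\|P_T-Q_T\|$. This is arbitrarily small by Theorem 1, or by Theorem 2 and Pinsker's inequality. ∎

Sampling the prey or adding independent measurement noise can only decrease both distances. These results therefore also cover such measurements.

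## IV. COMPARISON WITH UNFORCED ONE-PREDATOR MODELS

Fix levels $a_0<\dots<a_4$ and durations $d_1,d_2,d_3>0$. For a path starting at or below $a_0$, let $\tau_i$ be the first time it reaches $a_i$, and put $s_i=\tau_{i+1}-\tau_i$. Call the path *admissible* if $\tau_4<\infty$ and $x>a_0$ on $[\tau_1,\tau_3]$. Define

$$E=\{\text{admissible},\ s_1<d_1,\ s_2>d_2,\ s_3>d_3\},$$
$$E'=\{\text{admissible},\ s_1>d_1,\ s_2<d_2,\ s_3<d_3\}.$$

**Theorem 3.** *Consider a nonexplosive unforced system (1) with $\ell=1$, $C^1$ drift and $\partial f/\partial z\le0$. No sign condition is placed on $g$, and the noise may have any constant covariance. For any two initial states $y,y'$ with $x\le a_0$,*

$$\Pr\nolimits_y(E)+\Pr\nolimits_{y'}(E')\le\tfrac32 .\tag{3}$$

*Proof.* Couple the solutions $\gamma,\gamma'$ from $y,y'$ as follows. For each $i=1,2$, one fresh Brownian motion drives $\gamma$ from $\tau_i$ and $\gamma'$ from $\tau_i'$, each until it reaches $a_{i+1}$. At other times use independent noises. Both solutions have the correct law.

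We first show that if $\gamma\in E$ and $\gamma'\in E'$, the plane curves $\gamma[0,\tau_3]$ and $\gamma'[0,\tau_3']$ meet. Suppose both paths are admissible and the curves are disjoint. Let $\lambda,\lambda'$ be the last visits to $a_0$ before $\tau_1,\tau_1'$. On $[\lambda,\tau_3]\times[\lambda',\tau_3']$ the vector $\gamma'(t')-\gamma(t)$ has a continuous argument $\Theta(t,t')$. Exchanging the two paths if necessary, take $\Theta(\lambda,\lambda')=\pi/2$.

Consider the rectangle $[\lambda,\tau_i]\times[\lambda',\tau_i']$, where $i=1,2,3$. Apart from the corners $(\lambda,\lambda')$ and $(\tau_i,\tau_i')$, the $x$-component of the vector is positive on the sides $t=\lambda$ and $t'=\tau_i'$, and negative on the other two sides. So $\Theta\in(-\pi/2,\pi/2)$ on the first pair and $\Theta\in(\pi/2,3\pi/2)$ on the second. Hence

$$\Theta(\tau_i,\tau_i')=\pi/2,\qquad \Theta(t,\tau_i')<\pi/2\quad(\lambda\le t<\tau_i).\tag{4}$$

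For $i=1,2$, follow the diagonal $(\tau_i+r,\tau_i'+r)$ for $0\le r\le\min(s_i,s_i')$. The noises cancel, so the vector solves a linear differential equation with a continuous matrix $M(r)$, and $M_{12}\le0$. Therefore

$$\dot\Theta=M_{21}\cos^2\Theta+(M_{22}-M_{11})\sin\Theta\cos\Theta-M_{12}\sin^2\Theta\ge-C|\Theta-\pi/2|.$$

By Gronwall's lemma, $\Theta\ge\pi/2$ along the diagonal. If $s_i'<s_i$, its endpoint contradicts (4) for $i+1$. Thus $s_1\le s_1'$ and $s_2\le s_2'$. This is impossible when one path lies in $E$ and the other in $E'$.

Now let $p$ be the probability of $\mathcal F=\{\tau_3<\infty,\ s_3>d_3\}$, as a function of an initial state with $x\le a_3$. By the strong Markov property and the optional section theorem, $p(\gamma(t\wedge\tau_3))$ is the continuous martingale of conditional probabilities of $\mathcal F$. Stopping when it is first at most $1/2$ gives

$$\Pr\nolimits_y(\mathcal F,\ p\le\tfrac12\text{ at some }t\le\tau_3)\le\Pr\nolimits_y(\mathcal F^c)\le1-\Pr\nolimits_y(E).$$

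So with probability at least $2\Pr_y(E)-1$, we have $\gamma\in E$ and $p>1/2$ on $\gamma[0,\tau_3]$. Likewise, with probability at least $2\Pr_{y'}(E')-1$, we have $\gamma'\in E'$ and $p<1/2$ on $\gamma'[0,\tau_3']$. By the first step these two events are disjoint, which gives (3). ∎

Inequality (3) yields a test. Fix a duration $L$. At time $kL$ an observer may open a trial, using only the record so far, provided $x(kL)\le a_0$. The trial is of kind $E$ for even $k$ and of kind $E'$ for odd $k$. It succeeds if the event is completed within time $L$. The observer rejects if $N$ trials of each kind have been completed and, for each kind, more than $7/8$ of the first $N$ succeed.

For any model in Theorem 3, one of the two kinds has success probability at most $3/4$ from every state with $x\le a_0$. By the Azuma–Hoeffding inequality,

$$\Pr(\text{reject})\le e^{-N/32},\tag{5}$$

whatever the drift, the noise covariance and the initial law.

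### A. Lorenz attractor

The last example of [1] is

$$\dot x=\sigma(y-x)+\xi_1,\qquad \dot y=rx-y-xz+\xi_2,\qquad \dot z=xy-bz+\xi_3 .$$

Let $\sigma,r,b>0$, and let the $\xi_i$ be independent white noises of intensities $D_i>0$. A quadratic Lyapunov function and the nondegenerate noise give a mixing stationary solution with all moments finite [11]. Thus $X=x/\sqrt{D_1}$ is a record.

**Theorem 4.** *For this record there are $c>0$ and tests on $[0,T]$ that reject it with probability tending to one, and that, for large $T$, reject every model of Theorem 3 with probability at most $e^{-cT}$. Consequently $H(P_T|Q_T)\ge cT/2$ for all large $T$, uniformly over those models and their initial laws.*

*Proof.* Put $x=\sqrt V\hat x$, $(y,z)=V(\hat y,\hat z)$ and $t=\hat t/\sqrt V$. As $V\to\infty$ the noise vanishes and the equations become

$$\hat x'=\sigma\hat y,\qquad\hat y'=-\hat x\hat z,\qquad\hat z'=\hat x\hat y .$$

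The solutions through $(1,1,1)$ and $(1,1,-1)$ cross $\hat x=1$ with speed $\sigma$, and with accelerations $-\sigma$ and $\sigma$. The first is therefore faster just below this level and slower just above it.

Take levels $1+(i-2)\epsilon$ with $\epsilon$ small, and take each $d_i$ between the two passage times. Start both solutions slightly below $a_0$. Every path uniformly close to the first solution lies in $E$, and every path uniformly close to the second lies in $E'$.

The last paragraph of the Appendix shows the following. For large $V$, each of the two starting points has an event of positive probability in the past of $X$, given which the rescaled state is close to that point with probability close to one. Approximate these events by events depending on a bounded window and contained in $\{X(0)\le a_0\}$, with the levels converted to the units of $X$. Open trials when they occur.

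For suitable $L$, both kinds of trial then have positive frequency and success probability above $7/8$. By the ergodic theorem, the test with $N=\lfloor c_1T\rfloor$ rejects with probability tending to one, if $c_1$ is small. Now use (5) and

$$H(P_T|Q_T)\ge P_T(\text{reject})\log\frac1{Q_T(\text{reject})}-\log2.\qquad∎$$

## V. CONCLUSIONS

The functional forms assumed in [1] cannot be replaced by the signs of the interactions. If seasonal forcing is allowed, a prey record can never certify that there is more than one predator. If forcing is excluded and the initial law is free, it can never certify more than two. It can certify two: Theorems 2 and 4 give unforced two-predator models that the test of Section IV rejects with probability close to one.

These results do not contradict the $1/T$ law within a fixed, correctly specified parametric family. Our drifts become steep and use many harmonics as $\delta\to0$. Predation in them is not linear in the predator density, and the predator is not self-limiting. Any test of the forced one-predator hypothesis must draw its power from further assumptions, such as restrictions of these kinds. Which of them suffice remains open.

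## APPENDIX: CONSTRUCTION OF PREDATOR–PREY MODELS WITH A PRESCRIBED PREY RECORD

*a. Preliminaries.* By the innovation theorem [12],

$$dX=(\beta-X)\,dt+d\bar W,$$

where $\bar W$ is a Brownian motion and $\beta$ is progressively measurable in the filtration of $X$. Both $\int_0^1\beta^2dt$ and $\sup_{[0,1]}X^2$ are integrable.

Let $O$ be the law of the Ornstein–Uhlenbeck (OU) process $dx=-x\,dt+dW$. Its kernel is $O_s(x,\cdot)=\mathcal N(e^{-s}x,v_s)$, with $v_s=(1-e^{-2s})/2$. We use Föllmer's bound [13]: given the past, the relative entropy of $X$ on $[0,T]$ with respect to $O$ started at $X(0)$ has mean at most $\frac12\mathbb E\int_0^T\beta^2dt$. In particular each $X(t)$ has a density. Together with the second moments, the bound on $[-1,0]$ shows that the density $\varrho$ of $X(0)$ satisfies $\mathbb E\log\varrho(X(0))<\infty$.

Suppose two diffusions $Q,Q'$ have the same initial law and noise, and their drifts differ by $e$ in units of the noise. Then for any path law $\Pi$,

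$$H(\Pi|Q')\le2H(\Pi|Q)+\mathbb E_\Pi\int|e|^2dt.\tag{A1}$$

Indeed, $\log(dQ/dQ')=Z+\int|e|^2dt$, where $Z=-\int e\cdot dW-\frac12\int|e|^2dt$. Since $\mathbb E_Q\exp Z\le1$, the entropy inequality gives $\mathbb E_\Pi Z\le H(\Pi|Q)$.

Fix $\varepsilon>0$. We may take $T$ and $T_0$ to be integers.

*b. The ideal process.* Let $h=1/n$ and $t_k=kh$, with $n\ge2$. *Slot* $k$ is $[t_{k-1},t_k]$. For an integer $R\ge2$, let $y_1<\dots<y_q$ be the multiples of $1/R$ in $[-R,R]$. The *cell* $C_j$ consists of the real numbers nearest to $y_j$. Define $J_k$ by $X(t_k)\in C_{J_k}$, and put $\theta=h/R$ and $Y_k=X(t_{k-1}+\theta)$. For a word $w$ of length $m$, set

$$p_k(j|w)=\Pr\big(J_k=j\mid(J_{k-m},\dots,J_{k-1})=w\big)>0 .$$

In the *ideal process*, letters $j_k$ are generated by these kernels. Given the letters, $x$ moves in slot $k$ as an OU process for time $\theta$, and then as an OU process conditioned on $x(t_k)\in C_{j_k}$.

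Start it from the past of $X$, meaning that $x(0)=X(0)$ and $j_k=J_k$ for $k\le0$. Write $\hat p_k=p_k(J_k|J_{k-m},\dots,J_{k-1})$. Its density with respect to $O$, evaluated at $X$, is $\prod_k\hat p_k/O_{h-\theta}(Y_k,C_{J_k})$. The relative entropy of $P_T$ with respect to it is therefore at most $T\Delta$, where

$$\Delta=\tfrac12\mathbb E\int_0^1\beta^2dt+\sum_{k=1}^n\mathbb E\log\frac{O_{h-\theta}(Y_k,C_{J_k})}{\hat p_k}.\tag{A2}$$

**Lemma 1.** *There are $n,m,R$ and an integer $S$ such that $\Delta<\varepsilon$ and the following holds. Started at time $t_2$ from any position, with any choice of its next $m$ letters, the ideal process has a law on $[S,S+T_0]$ within $2\varepsilon+\sqrt{\varepsilon(T_0+1)}$ of $P_{T_0}$.*

*Proof.* Consider processes $b$ that equal $e^{t-t_k}b_k$ in slot $k$, where $b_k$ is a bounded continuous function of $X(t_{k-m}),\dots,X(t_{k-1})$. As $n$ and $m$ vary, these are dense among the square-integrable progressive processes on $[0,1]$. Choose one with $\mathbb E\int_0^1(\beta-b)^2dt<\varepsilon$. Then

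$$\tfrac12\mathbb E\int_0^1\beta^2dt-\tfrac\varepsilon2<\mathbb E\int_0^1(\beta b-\tfrac12b^2)\,dt=\sum_{k=1}^n\mathbb EL_k,$$

where $L_k=b_k\big(X(t_k)-e^{-h}X(t_{k-1})\big)-v_hb_k^2/2$. This is the logarithm of the ratio, at $X(t_k)$, of the densities of $\mathcal N(e^{-h}X(t_{k-1})+v_hb_k,v_h)$ and $O_h(X(t_{k-1}),\cdot)$.

Let $p_k'(j|w)$ be the mass that the first Gaussian gives to $C_j$ when the past samples are replaced by the grid points of $w$. Define $\hat p_k'$ in the same way as $\hat p_k$. As $R\to\infty$,

$$\log\big[\hat p_k'/O_{h-\theta}(Y_k,C_{J_k})\big]\to L_k$$

pointwise. The left side is dominated by $C(1+\sup_{[0,1]}X^2)$. For a bounded cell this follows by comparing the two densities. For an unbounded cell both masses lie between $\exp[-C(1+\sup X^2)]$ and $1$. Gibbs' inequality gives $\mathbb E\log\hat p_k\ge\mathbb E\log\hat p_k'$, so $\Delta<\varepsilon$ for all large $R$.

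Next compare two ideal processes started from the past of $X$, one at time $0$ and one at time $S-1$. In both, blocks of $m+1$ letters have the same law as those of $J$. So their letters from time $S-1$ onward can be taken equal.

With probability close to one, the cells at times $S-1$ and $S-1+h$ lie in a compact set independent of $R$ and $S$, and have length $1/R$. Given the letters, $x(S-1+h)$ is then nearly uniform on its cell in both processes, with a mean total variation error that tends to zero as $R\to\infty$. For large $R$, the two laws on $[S,S+T_0]$ are thus within $\varepsilon$, for every $S$. By Pinsker's inequality the second is within $\sqrt{\varepsilon(T_0+1)}$ of $P_{T_0}$.

Finally fix $R$. Any two copies of the letter chain can be coupled, because its kernels are positive. After that, the positions can be coupled with probability bounded below in each slot that begins and ends in bounded cells. So the initial state is forgotten uniformly, and a large $S$ completes the proof. ∎

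From now on $n,m,R,S$ are fixed. We take further parameters $\varepsilon',1/\kappa,\sigma,\rho,\tau$ small, in that order.

*c. The prey equation.* Put

$$\phi_j(y)=e^{-\kappa(y-y_j)^2}\Big/\sum_ie^{-\kappa(y-y_i)^2}.$$

In slot $k$, let $F_j=0$ before $t_{k-1}+\theta$, and let $F_j(t,x)=\partial_x\log O_{t_k-t}\phi_j(x)$ afterwards. These functions have four properties.

1. $F_j$ and its $x$-derivatives are bounded, because $|\phi_j^{(r)}|\le C_r\phi_j$.
2. $F_j\le F_{j+1}$, because $\phi_{j+1}/\phi_j$ is increasing and Gaussian kernels preserve monotone ratios.
3. $\partial_xF_j\le0$, because $\phi_j$, and hence $O_s\phi_j$, is log-concave.
4. $F_j\operatorname{sgn}x\le\log2q$ for $|x|\ge3R+1$, whatever $\kappa$. Indeed, $\log O_s\phi_q$ is concave, nonpositive, and at least $-\log2q$ at $x=3R$. Use property 2 and symmetry.

By Itô's formula, adding $F_j$ to the OU drift in slot $k$ multiplies the path density by

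$$\phi_j(x(t_k))\big/O_{h-\theta}\phi_j(x(t_{k-1}+\theta)).\tag{A3}$$

As $\kappa\to\infty$, this motion converges in total variation to the ideal one, uniformly for starting points in compact sets.

Define $\Delta_\kappa$ by replacing $O_{h-\theta}(Y_k,C_{J_k})$ in (A2) with $O_{h-\theta}\phi_{J_k}(Y_k)/\phi_{J_k}(X(t_k))$. The new quantity is at most $q$ and converges almost surely to the old one. By Fatou's lemma, $\Delta_\kappa<\varepsilon$ for large $\kappa$.

Let $s$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put

$$F(t,x,u)=F_1+\sum_{j<q}(F_{j+1}-F_j)\,s(u-j).$$

Then $\partial_uF\ge0$ and $\partial_xF\le0$. Moreover $F=F_j$ on the *plateau* $|u-j|\le1/3$, and the two extreme plateaus extend to infinity.

*d. The predator equation.* Let $B=8q$, and code a word $w$ by $u_w=\sum_iw_iB^{1-i}$. Codes of words of equal length are ordered lexicographically, and

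$$0\le u_w-w_1\le\tfrac17,\qquad Bu_{(i,w)}-Bi=u_w .$$

For each word $w$ of length $m$, choose disjoint compact intervals $I_k(w,1)<\dots<I_k(w,q)$ whose standard Gaussian masses exceed $e^{-\varepsilon'}p_{k+m}(j|w)$. Put

$$A_k(w,j)=u_w+\sigma\sqrt h\,I_k(w,j).$$

For small $\sigma$, the intervals $A_k(v)$, indexed by words $v$ of length $m+1$, are disjoint and lexicographically ordered. Each lies inside plateau $v_1$.

Let $\Gamma_k^0$ be a nondecreasing step function equal to $Bu_v$ near $A_k(v)$, with one jump between consecutive intervals and no others. Choose a smooth increasing diffeomorphism $\Gamma_k$ of $\mathbb R$ such that

- $|\Gamma_k-\Gamma_k^0|\le\rho$ on $[-1/\rho,1/\rho]$, except within $\rho$ of a jump;
- $|\Gamma_k(u)|\le2Bq+|u|/2$, and $\Gamma_k$ has slope $1/2$ outside a compact set.

The isotopy $(1-r)u+r\Gamma_k(u)$, $0\le r\le1$, is the flow of a smooth field $V_k(r,u)$ that is affine in $u$ for large $|u|$. All choices are made $n$-periodic in $k$.

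Let $c(x)\in[1,q]$ be smooth and nondecreasing, and equal to $j$ on $C_j$ except within $\tau$ of a cell boundary. With $2\tau<\theta$, define

$$G(t,x,u)=\begin{cases}\tau^{-1}V_k((t-t_k)/\tau,u),&t_k\le t<t_k+\tau,\\-\tau^{-1}Bc(x),&t_k+\tau\le t<t_k+2\tau,\\0,&\text{otherwise.}\end{cases}$$

Then $\partial_xG\le0$. The *basic model* is

$$dx=(-x+F)\,dt+dW_0,\qquad du=G\,dt+\sigma\,dW_1 .\tag{A4}$$

We say that the letter $i$ is *read* at $t_k$ if $c(x)=i$ throughout $[t_k,t_k+2\tau]$.

**Lemma 2.** *For small $\sigma$ and $\rho$ there is $c_0\in(0,1)$, independent of $\tau$, such that the following holds for all small $\tau$ and some finite $U$. Prescribe any continuous path $x$, and start $u$ at any point of $A_{k-1}(i,w)$ at time $t_{k-1}$. For each $j$, the event*

$$|u|\le U\text{ in slot }k,\qquad|u-w_1|\le\tfrac13\text{ on }[t_{k-1}+\theta,t_k],\qquad u(t_k)\in A_k(w,j)$$

*has probability at least $c_0$. If $i$ is read at $t_{k-1}$, its probability is at least $e^{-\varepsilon'}p_{k+m}(j|w)$.*

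*Proof.* Let $\Psi(y)$ be the probability of the last two conditions for a Brownian motion of amplitude $\sigma$ started from $y$ at $t_{k-1}$. The function $\Psi$ is continuous and positive. For small $\sigma$ we have $\Psi(u_w)>e^{-\varepsilon'}p_{k+m}(j|w)$. For small $\rho$ this strict inequality holds within $2\rho$ of $u_w$.

Let $\bar c\in[1,q]$ be the average of $c(x)$ over the second stage of $G$, and put $y=\Gamma_{k-1}(u(t_{k-1}))-B\bar c$. By Gronwall's lemma, $u(t_{k-1}+2\tau)-y\to0$ in mean as $\tau\to0$, uniformly in the starting point and in $x$. After that time $u$ moves freely. So the probability of the last two conditions differs from $\Psi(y)$ by a uniformly vanishing amount.

We always have $|y-u_w|\le Bq$, and $|y-u_w|\le\rho$ if $i$ is read. Take $c_0$ to be half the least value of the finitely many functions $\Psi$ on these larger intervals. The condition $|u|\le U$ costs arbitrarily little for large $U$. ∎

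*e. Calculation of the relative entropy.* Given the past of $X$, start (A4) as follows. Put $x(0)=X(0)$, draw $j_1,\dots,j_m$ from the kernels $p_1,\dots,p_m$, and take $u(0)$ uniform in $A_0(J_0,j_1,\dots,j_m)$. Let $\mu$ be the resulting initial law, and let $\tilde Q$ be the law of $(x,u)$ on $[0,T]$.

Let $\nu_X$ be the law of $u$ when the path $x=X$ is prescribed. Let $\mathcal G$ be the event that $u$ passes through the events of Lemma 2 along some sequence $j_1,\dots,j_{nT+m}$ with $j_k=J_k$ for $k\le nT$. Different sequences give disjoint events. Multiplying the bounds of the lemma and summing over the last $m$ letters, we get

$$\nu_X(\mathcal G)\ge\prod_{k=1}^{nT}e^{-\varepsilon'}c_0^{M_{k-1}}\hat p_k .$$

Here $M_k=0$ if $J_k$ is read at $t_k$, and $M_k=1$ otherwise. Since $X$ is continuous and $X(t_k)$ has a density, $\mathbb EM_k\to0$ as $\tau\to0$.

Let $\Pi$ be the law obtained by drawing $X$ and then drawing $u$ from $\nu_X(\cdot|\mathcal G)$. Given the past, (A4) has a Girsanov density with respect to $O(dx)\nu_x(du)$. On $\mathcal G$ we have $F=F_{J_k}$ in slot $k$, so this density is the product of the factors (A3) with $j=J_k$. The chain rule and Föllmer's bound, followed by discarding the past, give

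$$H(\Pi|\tilde Q)\le T\Big[\Delta_\kappa+n\varepsilon'+\log\frac1{c_0}\sum_{k=0}^{n-1}\mathbb EM_k\Big]\le3\varepsilon T.$$

Under $\Pi$, the prey has law $P_T$ and $|u|\le U$.

*f. Smoothing.* Replace $F$ and $G$ by Fejér means in $t$. The Fejér kernel is nonnegative, so the monotonicities are preserved. Then add $\eta u$ to the drift of $x$ and $-\eta x$ to the drift of $u$. With $z=-\sigma_1u/\sigma$, the result is a one-predator model whose drift has the properties stated in Theorem 1.

The drift of (A4) is piecewise continuous in $t$ for the norm $\sup|\cdot|/(1+|x|+|u|)$. The change in the drift is therefore bounded by $\omega(t)(1+|x|+|u|)$, where $\omega\to0$ in $L^2(0,1)$ as the Fejér order grows and $\eta\to0$. By (A1), the smoothed model $\tilde Q'$ started from $\mu$ can be made to satisfy

$$H(\Pi|\tilde Q')\le7\varepsilon T\quad\text{for all integers }T\ge1.\tag{A5}$$

*g. The periodic regime.* In (A4), apply Itô's formula to $(|x|-3R-1)_+^2$ and use property 4. This gives $\mathbb E|x(t)|\le e^{-t/2}|x(0)|+C_1$. The bound on $\Gamma_k$ gives $\mathbb E|u(t_{k+1})|\le\frac12\mathbb E|u(t_k)|+3Bq+1$. By Gronwall's lemma, a sufficiently accurate smoothing therefore satisfies

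$$\mathbb E\big(|x(1)|+|u(1)|\big)\le\tfrac34\big(|x(0)|+|u(0)|\big)+C_2,$$

where $C_1,C_2$ do not depend on $\varepsilon',\kappa,\sigma,\rho,\tau$. So its one-year transition has an invariant law $\pi$. Also $\pi(\mathcal K)\ge1-\varepsilon$ for a compact set $\mathcal K$ chosen before those parameters.

Girsanov's formula and Jensen's inequality along Brownian bridges bound the one-year transition density from $y$ to $y'$ below by $\exp[-C(1+|y|^2+|y'|^2)]$. Hence $\pi$ is unique, and its density is at least $\exp[-C(1+x^2+u^2)]$. The density of $\mu$ is at most $C\varrho(x)$. Thus $\mathbb E_\Pi\log(d\mu/d\pi)$ is bounded above independently of $T$. Replacing $\mu$ by $\pi$ in (A5) gives

$$H(P_T|Q_T)\le7\varepsilon T+C .$$

For the total variation bound, start (A4) anywhere in $\mathcal K$. Each assertion in the next three paragraphs holds outside an event whose probability can be made arbitrarily small, uniformly on $\mathcal K$, by the ordered choice of parameters.

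The variable $u(t_1)$ is tight and has density at most $C/\sigma$. So $\Gamma_1$ sends it within $\rho$ of some $Bu_{(i,w)}$. Since $F$ is bounded independently of $\sigma,\rho,\tau$, the law of $x(t_1)$ is absolutely continuous uniformly in them. So some letter $i'$ is read at $t_1$. Thus $u(t_1+2\tau)$ is within $2\rho$ of $u_w+B(i-i')$.

If $i=i'$, then $u$ stays on plateau $w_1$ for the rest of slot 2 and ends in some $A_2(w,j)$. If $i\ne i'$, it stays on an extreme plateau beyond all the intervals $A_2(v)$. There $\Gamma_2^0$ equals $Bu_{(1,\dots,1)}$ or $Bu_{(q,\dots,q)}$. In each case $x$ is steered into the cell named by the first letter of the new word. Here we use that $x(t_1)$ is tight uniformly in $\kappa$. That letter is read at $t_2$, and $u(t_2+2\tau)$ is within $2\rho$ of the code of a word of length $m$.

In each later slot, $u$ stays on its plateau while the steering acts. By the proof of Lemma 2, the new letter has a law within $\varepsilon'$ of the ideal one, and it is generated by $W_1$. The motion of $x$ is driven by the independent noise $W_0$, and by (A3) it is close to the ideal motion in total variation. The correct letter is again read at the end of the slot.

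There are only $n(S+T_0)$ slots to consider. Hence from $t_2$ to $S+T_0$, the prey can be coupled to an ideal process with failure probability at most $\varepsilon$. By Girsanov's formula and Pinsker's inequality, an accurate smoothing changes the law on $[0,S+T_0]$ by at most $\varepsilon$, uniformly on $\mathcal K$. In the periodic regime, the law on $[S,S+T_0]$ is $Q_{T_0}$. Lemma 1 now gives

$$\|P_{T_0}-Q_{T_0}\|\le5\varepsilon+\sqrt{\varepsilon(T_0+1)}.$$

Taking $\varepsilon$ small proves Theorem 1. ∎

*h. Two predators.* Let $F,G$ now denote the Fejér means, without the terms in $\eta$. Bound (A5) holds for this model too. Changing the model where $|u|>U$ does not affect that bound. For small $\eta,\alpha>0$, choose the following smooth functions.

- A cutoff $\zeta(u)\in[0,1]$, equal to $1$ for $|u|\le U$ and to $0$ for $|u|\ge U+1$.
- A nondecreasing $r(u)$, constant near $\pm\infty$ and bounded uniformly in $\eta\le1$. It equals $\eta u$ for $|u|\le U$ and satisfies $r'\ge\eta+|\zeta'|\sup|F|$ for $|u|\le U+1$.
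- A $1$-periodic $\chi(\vartheta)\in[0,1]$, supported in $[\alpha,1-\alpha]$ modulo one and equal to $1$ on $[2\alpha,1-2\alpha]$.
- An angle $\psi(\vartheta)$ with $\psi'>0$ and $\psi(\vartheta+1)=\psi(\vartheta)+2\pi$, mapping $[\alpha,1-\alpha]$ into $[\pi/6,\pi/3]$.
- A nondecreasing $\iota\ge1/2$ with bounded derivative and $\iota(s)=s$ for $s\ge1$.

For large $\Lambda$, write a point of the annulus $|u|\le U+2$ as

$$\mathbf w=(w_1,w_2)=(\Lambda+u)(\cos\psi(\vartheta),\sin\psi(\vartheta)).$$

Define the prey drift for all $\mathbf w\in\mathbb R^2$ by

$$f=-x+\chi(\vartheta)\zeta(u)F(\vartheta,x,u)+r\Big(\sqrt{\iota(w_1)^2+\iota(w_2)^2}-\Lambda\Big).$$

The last term is nondecreasing in each $w_i$. On the support of the middle term it equals $r(u)$. There $\partial_uf\ge\eta$ and $\partial u/\partial w_i\ge1/2$, while $\partial_\vartheta f$ is bounded and $\partial\vartheta/\partial w_i=O(1/\Lambda)$. So for large $\Lambda$, the drift $f$ is nondecreasing in $w_1$ and $w_2$ everywhere.

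Give $\mathbf w$ isotropic noise of amplitude $\sigma$. By Itô's formula, its drift can be chosen so that for $|u|\le U+1$,

$$du=\chi(\vartheta)\zeta(u)G(\vartheta,x,u)\,dt+\sigma\,dB_1,\qquad d\vartheta=dt+\varsigma\,dB_2,\qquad\varsigma=\frac{\sigma}{(\Lambda+u)\psi'(\vartheta)}.$$

Here $B_1,B_2$ are the radial and tangential noises, which are independent Brownian motions. Cut this drift off before $|u|=U+2$. It depends on $x$ only through $\chi\zeta G\,(\cos\psi,\sin\psi)$, so both of its components are nonincreasing in $x$.

Extend $\Pi$ by adjoining the solution of

$$d\vartheta=dt+\varsigma\,[\,dB-(\vartheta-t)\,dt\,],\qquad\vartheta(0)=0,$$

with an independent Brownian motion $B$. Itô's formula gives $\mathbb E(\vartheta-t)^2\le\varsigma_{\max}^2/(2\varsigma_{\min})=O(1/\Lambda)$, uniformly in $t$. Adjoin the clock $d\vartheta=dt+\varsigma\,dB_2$ to the forced model. By Girsanov's formula, these extensions increase the relative entropy by $O(T/\Lambda)$.

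Now replace the forced drifts of $x$ and $u$ by the unforced ones. Under the extended $\Pi$, the mean square change per unit time is at most $C(\eta^2+\alpha)+C_\alpha/\Lambda$, with $C$ independent of $\eta,\alpha,\Lambda$. Choose $\eta,\alpha$ small and then $\Lambda$ large.

Finally add $\eta'(w_1+w_2)$ to $f$ and $-\eta'x$ to each hidden drift, with $\eta'$ small. By (A1), the relative entropy remains below an absolute constant times $\varepsilon T$. The variables $z_i=-\sigma_iw_i/\sigma$ satisfy (2), which proves Theorem 2. ∎

*i. Calculation of the Lorenz filter.* Here $\sigma,r,b$ are again the Lorenz parameters. The hidden pair $v=(y,z)$ enters the equations linearly (compare [14]). The conditionally Gaussian filtering theorem [12, Ch. 12], applied after stopping $x$ on leaving bounded sets, says that a conditional law $\mathcal N(m,\Sigma)$ of $v$ stays Gaussian as $x$ is observed. Its parameters obey

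$$dm=(Am+rx\,e_1)\,dt+k\,[dx-\sigma(m_1-x)\,dt],\qquad\dot\Sigma=A\Sigma+\Sigma A^{\mathsf T}+D-D_1kk^{\mathsf T},\tag{A6}$$

where

$$A=\begin{pmatrix}-1&-x\\x&-b\end{pmatrix},\qquad k=\sigma\Sigma e_1/D_1,\qquad D=\operatorname{diag}(D_2,D_3).$$

First condition on the past of $x$, and also on $v$ up to time $-s$. The symmetric part of $A$ is constant and negative definite. So $\Sigma\le CI$ always, and $\Sigma\ge cI$ after unit time. The difference $e$ of two solutions for $m$ satisfies

$$\frac d{dt}\,e^{\mathsf T}\Sigma^{-1}e\le-e^{\mathsf T}\Sigma^{-1}D\Sigma^{-1}e,$$

so the dependence on $v(-s)$ decays exponentially. Let $s\to\infty$ and use reverse martingale convergence. The law of $v$ given only the past of $x$ is then Gaussian, with $cI\le\Sigma\le CI$, and it evolves by (A6).

Start (A6) from a point in the support of the law of $(x,m,\Sigma)$, with gain $k_0\ne0$. Drive it by the following path of $x$:

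1. Move abruptly to $\lambda V$ and hold for time $\pi/(\lambda V)$.
2. Move abruptly to $\sqrt V$ and hold for time $\varphi/\sqrt V$.
3. Move abruptly to $\sqrt V\hat x$.

An abrupt move by $\Delta x$ adds $k\Delta x$ to $m$ and leaves $\Sigma$ unchanged. The first hold is a half turn: it sends $m$ to $-m+O(1)$ and changes $\Sigma$ by $O(1/V)$. The second hold rotates $m$ by $\varphi$, with error $O(\sqrt V)$. So $m/V$ tends to the rotation of $-2\lambda k_0$ by $\varphi$. By the choice of $\lambda>0$ and $\varphi$, this can be any nonzero vector $\hat v$.

Replace the abrupt moves by steep ramps. Integrating $k\,dx$ by parts shows that the solution of (A6) is continuous in its initial values and in the path $x$, for the supremum norm. Given the past, $x$ has positive probability of staying close to any continuous path from its present value.

By stationarity, for large $V$ the pair $(x(0)/\sqrt V,m(0)/V)$ therefore lies in any given neighbourhood of $(\hat x,\hat v)$ with positive probability. The conditional covariance of $v(0)/V$ is $O(V^{-2})$. The two limiting solutions in Theorem 4 have $|\hat v|=\sqrt2\neq0$, so this is the statement used there. ∎
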